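# The Interacting Multiple Models Disturbance Observer Attains the Optimal Speed–Variance Trade-off for Well-Separated Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kalman filter-based disturbance observer (KF-DOB) can be fast or smooth, but not both. Its interacting multiple models version (IMMKF-DOB) has been proposed as a remedy on the evidence of simulations. We prove that the unmodified two-model algorithm, tuned with very small transition probabilities, is asymptotically optimal among all causal observers. The plant is a detectable, time-invariant linear Gaussian system without an invariant zero at one. The disturbance has well-separated jumps with sizes in a fixed range, and the horizon is polynomial in $1/\varepsilon$, where $\varepsilon$ is the error variance at rest. After each jump $u$, the observer settles within a factor arbitrarily close to one of $2\log(1/\varepsilon)/\|\Gamma u\|^2$ steps, where $\Gamma$ is a static gain of the plant. No observer improves this constant, and linear observers need order $1/\varepsilon$ steps. The tuning matters: with the transition probabilities of independently occurring jumps, IMMKF-DOB is exactly a KF-DOB.

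## 1. Introduction

Unknown loads, faults and maneuvers are commonly estimated by appending them to the state of a Kalman filter (Friedland, 1969). The resulting KF-DOB depends on a covariance assigned to the disturbance increments. A small covariance gives a smooth but slow estimate. A very large one gives the unbiased but noisy estimator of Gillijns and De Moor (2007), see Bitmead et al. (2019) and Li et al. (2024).

Li et al. (2024) analyzed this bias-variance trade-off for step-like disturbances and proposed two nonlinear remedies. One of them, IMMKF-DOB, runs the interacting multiple models (IMM) algorithm of Blom and Bar-Shalom (1988) on one small and one large covariance. It beats KF-DOB in their simulations. This leaves open how large the gain can be, and whether another observer could do substantially better.

The IMM literature does not answer these questions. Li and Bar-Shalom (1993) predicted performance by an approximate off-line recursion. Kirubarajan and Bar-Shalom (2003) compared IMM with a Kalman filter by simulation. Hwang et al. (2003) studied mode detection delays, and Hwang et al. (2017) gave sufficient conditions for stability. We know of no published theorem showing that IMM is optimal when a Kalman filter is far from optimal.

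The natural benchmark comes from change detection, where the best delay is logarithmic in the false alarm rate (Lorden, 1971; Lai, 1998). A related law holds for filtering rarely switching chains (Khasminskii and Zeitouni, 1996). Willsky and Jones (1976) detect jumps in linear systems by testing many candidate jump times. Closest to our work, Lorden and Pollak (2005) insert nonanticipating estimates into the Shiryaev–Roberts statistic, with one estimate for each candidate time.

The IMM odds obey a similar recursion. However, IMM merges all candidates into a single Gaussian, and the merging feeds the estimation errors back into the gains. It must also restart its own slow filter after every jump. Controlling these effects is our main task. The contributions are as follows.

- For the plants and well-separated steps of Assumptions 1 and 2, we bound the error of a suitably tuned IMMKF-DOB at every time of a long finite horizon (**Theorem 1**).
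- We deduce that its settling time is asymptotically optimal among all observers, including the constant (**Corollary 1**). Its total error per jump is polylogarithmic in the horizon $N$, whereas linear observers incur order $\sqrt N$ (**Corollary 2**).
- We show that the tuning matched to independent jumps gives no gain at all (**Proposition 2**).

Section 2 gives preliminaries, Section 3 the limits of the trade-off, and Section 4 the main result. Section 5 concludes. Proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_A^2=x^TAx$, and $\preceq$ is the semidefinite order. $\mathcal F_k$ is the information in the measurements up to time $k$. The constants $c,C>0$ and $\varrho\in(0,1)$ may change from line to line. They never depend on $N$, on the transition probabilities, or on the jump times.

## 2. Preliminaries

### 2.1 Kalman Filter-Based Disturbance Observer

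Consider
$$x_k=Fx_{k-1}+Gd_{k-1}+w_k,\qquad y_k=Hx_k+v_k,\tag{1}$$
where $d_k\in\mathbb R^p$, $y_k\in\mathbb R^m$, and $w_k\sim\mathcal N(0,Q)$, $v_k\sim\mathcal N(0,R)$ are independent white noises.

**Assumption 1.** $(F,H)$ is detectable, $(F,Q^{1/2})$ is stabilizable, $R\succ0$, and $\begin{bmatrix}I-F&-G\\H&0\end{bmatrix}$ has full column rank.

Let $P_\infty,K_\infty,S_\infty$ be the steady-state posterior covariance, gain and innovation covariance of the Kalman filter for $d\equiv0$. Put
$$F_c=F(I-K_\infty H),\qquad \Gamma=S_\infty^{-1/2}H(I-F_c)^{-1}G.$$
The plant starts at rest: $d_0=0$, and $x_0\sim\mathcal N(\hat x_0,P_\infty)$ is independent of the noises.

The KF-DOB with covariance $D$ is the Kalman filter for the state $(d_k,x_k)$ that models $d_k-d_{k-1}$ as white $\mathcal N(0,D)$ noise.

### 2.2 Interacting Multiple Models Disturbance Observer

IMMKF-DOB runs two KF-DOBs, with covariances $D_1,D_2$ and model probabilities $\mu_1,\mu_2$. Its transition matrix is $\begin{bmatrix}1-\alpha&\alpha\\\beta&1-\beta\end{bmatrix}$. When discussing one filter, we mark quantities of the other by $*$. One cycle is as follows.

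1. Compute $\bar c_1=(1-\alpha)\mu_1+\beta\mu_2$, $\bar c_2=1-\bar c_1$, and the mixing weights
$$\lambda_1=\beta\mu_2/\bar c_1,\qquad\lambda_2=\alpha\mu_1/\bar c_2.\tag{2}$$
2. Replace the mean $\hat s$ and covariance $P$ of each filter by
$$\hat s^\circ=(1-\lambda)\hat s+\lambda\hat s^*,\qquad P^\circ=(1-\lambda)P+\lambda P^*+\lambda(1-\lambda)\Delta\Delta^T,\tag{3}$$
where $\Delta=\hat s-\hat s^*$.
3. Run one prediction and one update in each filter. With innovation $\tilde z_j$ and innovation covariance $S_j$, put $\ell_j=\frac12\|\tilde z_j\|^2_{S_j^{-1}}+\frac12\log\det S_j$.
4. Set $\mu_j\propto\bar c_je^{-\ell_j}$ and output $\hat d=\mu_1\hat d_1+\mu_2\hat d_2$.

Both filters start from the mean $(0,\hat x_0)$ and the steady-state covariance of the KF-DOB with $D_1$. Initially $\mu_2=\alpha$. The superscripts $\circ,-,+$ denote values after mixing, prediction and update. A time index $k$ refers to the values after the update at time $k$.

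### 2.3 Problem Description

Fix $0<a_-\le a_+$ and $\kappa\in(0,1)$, and let $N$ be the horizon.

**Assumption 2.** The disturbance is deterministic. Each increment $u_k=d_k-d_{k-1}$ is zero or satisfies $a_-\le\|u_k\|\le a_+$. Nonzero increments, called jumps, are at least $N^\kappa$ steps apart.

We study $\mathrm{mse}_k=\mathbb E\|\hat d_k-d_k\|^2$, the sum of squared bias and variance. Put $t_k=k-\tau+1$, where $\tau\le k$ is the latest jump time. Before the first jump put $t_k=N$.

The following reduction is a form of the two-stage decomposition of Friedland (1969) and Willsky and Jones (1976).

**Lemma 1.** *Under Assumption 1, an invertible causal affine transformation of the measurements gives*
$$s_k=\Phi s_{k-1}+Bu_k,\qquad z_k=Ls_k+\xi_k,\qquad d_k=Ts_k,\qquad s_0=0,\tag{4}$$
*where $s_k\in\mathbb R^n$ and the $\xi_k$ are independent $\mathcal N(0,I)$. The triple $(\Phi,B,L)$ is reachable and observable, $T\Phi=T$, and $TB=I$. Moreover, $\Phi^k=ET+O(\varrho^k)$ for a matrix $E$ with $LE=\Gamma$, and $\Gamma$ has full column rank. IMMKF-DOB has the same output and model probabilities as the IMM algorithm for (4) with process covariances $BD_jB^T$.*

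The proof is in Appendix 6.1. From now on we work with (4).

## 3. Limits of the Trade-off

The first part of the next benchmark is the classical testing bound of change detection, stated for our error measure.

**Proposition 1.** *Let Assumption 1 hold, and fix $u$ and $0<\eta<\|u\|^2$. Suppose that an estimate based on $y_1,\dots,y_k$ has $\mathrm{mse}_k\le\varepsilon$ when $d\equiv0$, and $\mathrm{mse}_k\le\eta$ when there is a single jump $u$ with $t_k=t$. Then, as $\varepsilon\to0$,*
$$t\ge(1-o(1))\frac{2\log(1/\varepsilon)}{\|\Gamma u\|^2}.$$
*If the estimate is affine in the measurements, then $t\ge c/\varepsilon$.*

If jumps occur independently with probability $\alpha$ per step, both rows of the true transition matrix equal $(1-\alpha,\alpha)$. This natural tuning gains nothing.

**Proposition 2.** *If $\beta=1-\alpha$, IMMKF-DOB coincides with the KF-DOB that has $D=(1-\alpha)D_1+\alpha D_2$ and the same initialization.*

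Both proofs are in Appendix 6.2.

## 4. Optimality of IMMKF-DOB

### 4.1 Main Result

We use the tuning
$$D_1=N^{-2}I,\qquad D_2=\delta^2I,\qquad N^{-1}\le\alpha\le N^{-\kappa},\qquad\beta=e^{-(\log N)^9}.\tag{5}$$

**Theorem 1.** *Let Assumption 1 hold. There is $\nu$, depending only on the plant, with the following property. For every $\eta\in(0,1]$ there is $\delta_0>0$, depending also on the plant and $a_\pm$, such that for each fixed $\delta\in(0,\delta_0]$ and all sufficiently large $N$, IMMKF-DOB with (5) satisfies, for every disturbance in Assumption 2 and every $k\le N$:*

*(i) if the latest jump is $u$ and $t_k\ge(1+\eta)\,2\log(1/\alpha)/\|\Gamma u\|^2$, then $\mathrm{mse}_k\le\eta$;*

*(ii) $\mathrm{mse}_k\le(\log N)^\nu(\alpha+1/t_k)$.*

The proof is in Appendix 6.7.

**Corollary 1.** *In Theorem 1, fix $\vartheta\in(1,1/\kappa)$, and let $\varepsilon\to0$ with $N=\lceil\varepsilon^{-\vartheta}\rceil$ and $\alpha=\varepsilon/(2(\log N)^\nu)$. Then $\mathrm{mse}_k\le\varepsilon$ before the first jump and whenever $t_k\ge1/\alpha$. After each jump $u$, $\mathrm{mse}_k\le\eta$ whenever*
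$$t_k\ge(1+\eta+o(1))\frac{2\log(1/\varepsilon)}{\|\Gamma u\|^2}.$$

This follows by substitution. Since $\eta$ is arbitrary, it matches Proposition 1. One tuning serves all admissible sizes and directions of the jump.

**Corollary 2.** *In Theorem 1, take $\alpha=1/N$. For a disturbance with $K$ jumps,*
$$\sum_{k\le N}\mathrm{mse}_k\le C(K+1)(\log N)^{\nu+1}.$$
*Every causal affine observer has $\sum_{k\le N}\mathrm{mse}_k\ge c\sqrt N$ for some admissible disturbance with at most one jump.*

The proof is in Appendix 6.8.

**Remark 1.** The plant may be unstable or nonminimum phase, and $HG$ need not have full rank. A stable unbiased input estimator therefore need not exist.

**Remark 2.** The theorem is asymptotic, and we give no numerical threshold for $N$. The exponents $9$ and $\nu$ are not optimized. The fixed transition probabilities in the simulations of Li et al. (2024) are not covered.

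### 4.2 A Single Filter

Write $e=\hat s-s$ and $V=e^TP^{-1}e$. For $0<\delta\le1$, let $g_\delta$ map one posterior covariance to the next for an unmixed filter with $D=\delta^2I$. Let $\Pi_\delta$ be its fixed point. We use standard Kalman filter identities (Anderson and Moore, 1979). In particular, $g_\delta$ is monotone, and $g_\delta(aP)\preceq ag_\delta(P)$ for $a\ge1$.

**Lemma 2.** *(a) For $t\ge n$ and $P\succeq0$, $c\delta^2I\preceq g_\delta^t(P)\preceq C(1/t+\delta)I$. Here $c,C$ depend only on the plant.*

*(b) Without mixing or jumps, $e_t$ is the sum of a vector with squared $P_t^{-1}$-norm at most $V_0$ and a conditionally centered Gaussian vector with covariance at most $P_t$.*

*(c) Fix $\delta$. Suppose that from time $s$ on there are no jumps, $\lambda_2\le\frac12$, and each mixing changes $e_2,P_2$ by at most a sufficiently small $\theta$. Then, for $s+n\le i\le k$,*
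$$cI\preceq P_{2,k}\preceq CI,\qquad\|P_{2,k}-\Pi_\delta\|\le C(\varrho^{k-s}+\theta),$$
$$V_{2,k}\le C\varrho^{k-i}V_{2,i}+C\sum_{l=i+1}^k\varrho^{k-l}(\|\xi_l\|^2+\theta).$$
*If also $\|e_2\|,\|\xi\|\le M$ on $[s,k]$ with $M\ge1$, then $\|e_{2,k}-\bar e_k\|\le CM(\varrho^{k-s}+\theta)$. Here $\bar e$ is the error of the unmixed steady-state filter started with $\bar e_s=0$.*

The proof is in Appendix 6.3. By (3) and monotonicity, both IMM covariances always dominate $\Pi_{1/N}\succeq cN^{-2}I$.

### 4.3 Effects of the Interaction

Put $r_j=1/\lambda_j-1$. By (2), the product $r_1r_2=(1-\alpha)(1-\beta)/(\alpha\beta)$ is constant, and
$$r_2^+=e^{\ell_1-\ell_2}(1+r_2)(1-\lambda_1)\tfrac{1-\beta}{1-\alpha},\qquad r_1^+=e^{\ell_2-\ell_1}(1+r_1)(1-\lambda_2)\tfrac{1-\alpha}{1-\beta}.\tag{6}$$
When $r_j$ is small, filter $j$ is repeatedly overwritten by the other filter. The difficulty is to show that it nevertheless breaks free when its model is the better one.

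We measure its progress by a potential. For $\Omega\succeq0$, let $Y=Y(\delta,\Omega)$ be the value matrix of the control problem with dynamics $s_k=\Phi s_{k-1}+Bv_k$ and cost $\sum_{k\ge1}(\|s_k\|_\Omega^2+\|v_k\|^2/\delta^2)$. Thus
$$\|s\|_Y^2=\min_v\big(\|\Phi s+Bv\|^2_{Y+\Omega}+\|v\|^2/\delta^2\big).\tag{7}$$
Put $\omega(\delta,\Omega)=\frac12\log\det(I+\delta^2B^T(Y+\Omega)B)$. The feedback $v_k=-\delta Ts_{k-1}$ gives $\|Y\|\le C_\Omega/\delta$, so $\omega(\delta,\Omega)\le C_\Omega\delta$.

For small constants $\eta_1,\eta_2,\delta_1>0$, chosen later, let $\Omega_2=I+(1+1/\eta_2)L^TL$ and
$$Y_1=Y(\delta_1,L^TL),\quad\omega_1=\omega(\delta_1,L^TL),\quad Y_2=I+Y(\delta,\Omega_2),\quad\omega_2=\omega(\delta,\Omega_2).$$
Put $X=Y_2^{-1}$ and $W=e^T(P+X)^{-1}e$, so that $W\le V$. Define
$$f_1=(1+\eta_1)V_1+\log\det(I+Y_1P_1),\qquad f_2=W_2+\log\det(I+Y_2P_2),$$
$$\Psi_j=\log(1+r_j)-f_j/2.$$

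**Lemma 3.** *For either filter,*
$$V^\circ\le(1-\lambda)V+\lambda V^*,\qquad1+V^\circ\le(1+V^*)/\lambda,\tag{8}$$
*and the same holds for $W$. Moreover,*
$$P^\circ\preceq(1-\lambda)(1+2\lambda V)P+\lambda(1+2V^*)P^*,\tag{9}$$
$$V^+\le V^\circ+\|\xi\|^2-\|\tilde z\|^2_{S^{-1}}+\|u\|^2_{D^{-1}}.\tag{10}$$
*At a jump, $W_2^+\le2W_2^\circ+C(1+\|\xi\|^2)$. Otherwise,*
$$W_2^+\le W_2^\circ+(1+\eta_2)\|\xi\|^2-\|\tilde z_2\|^2_{S_2^{-1}}.\tag{11}$$
*If $W_1,W_2\le M$ at the $n$ times preceding $k$ (at all earlier times if $k<n$), then $\|P_{j,k}\|\le C(1+M)^n$.*

**Lemma 4.** *In a step without a jump and with $\lambda^*=o(1)$ as $N\to\infty$,*
$$\Psi_j^+-\Psi_j\ge\ell^*-\tfrac12(1+\eta_j)\|\xi\|^2-\omega_j-C\lambda_jb_j-o(1),\tag{12}$$
*where $b_2=\|e_1\|^2+\|P_1\|$ and $b_1=V_2+\|e_2\|^2+\|P_2\|$.*

The proofs are in Appendices 6.4 and 6.5.

**Remark 3.** The right side of (12) contains neither the error nor the covariance of filter $j$. The growth of the determinant caused by $\Delta\Delta^T$ is paid for by the decrease of the normalized error. This is what makes the interaction tractable.

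### 4.4 Escape from the Interaction

The symbol $Z_s$ denotes a nonnegative random variable with $\mathbb P(Z_s>x\mid\mathcal F_s)\le Ce^{-cx}$. It may change from line to line. One example is the maximum of a random walk started at time $s$ whose increments have negative mean and an exponential moment. Put $\ell_0=\frac12\|\xi\|^2$.

**Lemma 5.** *There is $c_0>0$, depending only on the plant and $\delta$, such that whenever $\lambda_{2,k}\le\frac12$ for $s<k<t$,*
$$\sum_{k=s+1}^t(\ell_{2,k}-\ell_{0,k})\ge c_0(t-s)-Z_s.$$

**Lemma 6.** *Let $k_0\le k_1$ be bounded stopping times. Let $\lambda_k\in(0,1]$, $U_k\ge0$ and $\Psi_k\le-\log\lambda_k$ be adapted. Call $k\in[k_0,k_1)$ a contact if $\lambda_k\ge1/A$ and $U_k\le A$, and let $\#[s,t)$ count the contacts in $[s,t)$. Assume the following, with constants independent of $N$.*

*(E1) For some $h>0$ and all $k_0\le s\le t\le k_1$,*
$$\Psi_t-\Psi_s\ge h(t-s)-CU_s-Z_s-C\,\#[s,t).$$

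*(E2) There is $A'$ such that every $M$ admits $l$ and $\pi>0$ with this property for large $N$. At each contact $k$, with conditional probability at least $\pi$, either $k_1\le k+l$, or $\Psi_{k+l}\ge M$ and $U_{k+l}\le A'$.*

*Then, for large $N$, (E1) holds without its last term.*

Both proofs are in Appendix 6.6. We apply Lemma 6 twice per jump. First the fast filter escapes and takes over the output. Its odds then grow until the interaction resets the slow filter, which escapes in turn and regains the output.

## 5. Conclusion

For well-separated steps, two interacting Kalman filters reduce the settling time at variance $\varepsilon$ from order $1/\varepsilon$ to the optimal multiple of $\log(1/\varepsilon)$. No detector, threshold or restart has to be added. It remains open whether a polynomially small $\beta$ suffices, and whether the total error can be reduced to $O(\log N)$ per jump. The correntropy-based remedy of Li et al. (2024) is not treated here.

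## 6. Appendix

### 6.1 Proof of Lemma 1

Let $\hat x^0$ be the steady-state Kalman estimate for $d\equiv0$, and put $z_k=S_\infty^{-1/2}(y_k-HF\hat x^0_{k-1})$. Let $q_k=F_cq_{k-1}+Gd_{k-1}$ with $q_0=0$. By linearity,
$$z_k=S_\infty^{-1/2}Hq_k+\xi_k,\qquad x_k=\hat x_k^0+(I-K_\infty H)q_k+\tilde x_k.$$
Here $\xi$ is white, and $\tilde x_k\sim\mathcal N(0,P_\infty)$ is independent of $\xi_1,\dots,\xi_k$. This gives (4) with $s=(d,q)$.

The same identities hold within each filter's probabilistic model. Suppose its law for $(d,x)$ is that of $(d,\hat x^0+(I-K_\infty H)q+\tilde x)$, with $\tilde x$ independent of a Gaussian $s$. One Kalman step preserves this form and performs a Kalman step for $s$. The likelihood changes by a factor common to both models. Mixing also preserves the form. The initial covariance has this form because it is the limit of Riccati iterates from $\operatorname{diag}(0,P_\infty)$.

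Since $F_c$ is stable, $\Phi^k(d,q)\to(d,(I-F_c)^{-1}Gd)$ exponentially. If $\Gamma d=0$, then $q=(I-F_c)^{-1}Gd$ satisfies $Hq=0$ and $(I-F)q=Gd$, so $d=0$. Hence $\Gamma$ is injective, and unobservable states have $d=0$. Finally, restrict to the reachable subspace and factor out the unobservable subspace. Both operations commute with the algorithm. ∎

### 6.2 Proofs of Propositions 1 and 2

The two laws of $z=(z_1,\dots,z_k)$ are Gaussian with unit covariance. Their means are $0$ and a vector $a$ with
$$\|a\|^2=\sum_{i<t}\|L\Phi^iBu\|^2\le\|\Gamma u\|^2t+C.$$
Fix $0<b<\|u\|-\sqrt\eta$. By Markov's inequality, the event $\|\hat d_k\|\ge b$ has probability at most $\varepsilon/b^2$ under the first law and at least $c$ under the second. The Neyman–Pearson lemma gives $\|a\|\ge(1-o(1))\sqrt{2\log(1/\varepsilon)}$.

If $\hat d_k=b_0+Mz$, then $\|b_0\|^2+\operatorname{tr}MM^T\le\varepsilon$. Hence $\|u\|-\sqrt\eta\le\|b_0+Ma\|\le\sqrt\varepsilon(1+\|a\|)$. This proves Proposition 1.

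If $\beta=1-\alpha$, then (3) gives both filters the same mean and covariance. The matrix $D_j$ enters only the disturbance block of the predicted covariance, which the measurement matrix $[0\ \ H]$ annihilates. The gains, updated means and likelihoods therefore agree, and $\mu_2=\alpha$. The next mixing replaces $D_j$ by $(1-\alpha)D_1+\alpha D_2$. ∎

### 6.3 Proof of Lemma 2

(a) We have $g_\delta(\delta^2P)\succeq\delta^2g_1(P)$, and $g_1^n(0)\succ0$ by reachability. This gives the lower bound.

For the upper bound, Lemma 1 gives
$$O_t=\sum_{i<t}(L\Phi^i)^TL\Phi^i\succeq c(I+tT^TT),\qquad\|\Phi^{t-1}O_t^{-1/2}\|^2\le C/t.$$
Estimate $s_t$ by least squares from $t$ measurements, ignoring process noise. Measurement noise contributes at most $C/t$ to its mean-square error. Process noise has mean square at most $C\delta^2t^2$ in the stacked measurements, and contributes at most $C\delta^2t$ in total. The Kalman filter is at least as good. Using at most $\max(n,\lceil1/\delta\rceil)$ recent measurements gives the claim.

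(b) Let $A_k=(I-K_kL)\Phi$, where $K_k=P_kL^T$. Then $e_k=A_ke_{k-1}+K_k\xi_k$, and the Joseph form gives $P_k\succeq A_kP_{k-1}A_k^T+K_kK_k^T$. Iterate both relations.

(c) The lower bound on $P_2$ follows from $P_2^\circ\succeq P_2/2$ and (a). The upper bound follows from observability, as in (a).

Let $\mathcal A=A_{i+n}\cdots A_{i+1}$. By the Joseph form, $P_{i+n}$ is the sum of $\mathcal AP_i\mathcal A^T$, an $O(\theta)$ term, and the covariance that the same gains produce from zero initial covariance. The last term dominates $g_\delta^n(0)\succeq cI$. Hence $\mathcal AP_i\mathcal A^T\preceq(1-c)P_{i+n}$, so products of the $A_k$ decay exponentially. This gives the bound on $V_2$.

With bars denoting steady-state matrices, $P_k-\Pi_\delta=A_k(P^\circ_{k-1}-\Pi_\delta)\bar A^T$. This gives the convergence of $P_2$. Finally, $e_2-\bar e$ follows the stable recursion with matrix $\bar A$, driven by $(K_k-\bar K)\tilde z_k+O(\theta)$. ∎

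### 6.4 Proof of Lemma 3

The first part of (8) follows from the joint convexity of $e^TP^{-1}e$. For the second, the moment matrix $\begin{bmatrix}1&e^T\\e&P+ee^T\end{bmatrix}$ mixes linearly under (3), and the upper-left entry of its inverse is $1+V$. The mixed matrix dominates $\lambda$ times the starred one.

Inequality (9) follows from $\Delta\Delta^T\preceq2VP+2V^*P^*$. Replacing $P$ by $P+X$ gives the versions of (8) and (9) for $W$.

Suppose $W_1,W_2\le M$ and $P_1,P_2\preceq\hat P$. Then both next covariances are at most $(1+2M)g_\delta(\hat P+X)$. By observability, the $n$-th iterate of $P\mapsto g_\delta(P+X)$ is uniformly bounded. Scalar factors at least one can be pulled out of this map, which proves the last assertion.

For all vectors $a,v$,
$$\|\Phi a+Bv\|^2_{(P^-)^{-1}}\le\|a\|^2_{(P^\circ)^{-1}}+\|v\|^2_{D^{-1}}.$$
Completing the square gives, for every $a'$,
$$\|e^+-a'\|^2_{(P^+)^{-1}}=\|e^--a'\|^2_{(P^-)^{-1}}+\|\xi-La'\|^2-\|\tilde z\|^2_{S^{-1}}.$$
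Taking $a'=0$ yields (10).

For (11), choose $a$ attaining
$$W^\circ=\min_a\big(\|e^\circ-a\|^2_{(P^\circ)^{-1}}+\|a\|^2_{Y_2}\big).$$
Take $a'=\Phi a+Bv$, with $v$ optimal in (7) for $\Omega_2$, and use
$$\|\xi-La'\|^2\le(1+\eta_2)\|\xi\|^2+(1+1/\eta_2)\|La'\|^2.$$
The terms in $a'$ and $v$, including $\|a'\|^2_{Y_2}$, sum to $\|a\|^2_{Y_2-I}$. This proves (11). At a jump, $\|v\|^2$ becomes $\|v+u\|^2\le2\|v\|^2+2\|u\|^2$. ∎

### 6.5 Proof of Lemma 4

*Mixing, $j=2$.* Put $\bar P=(1-\lambda)P+\lambda P^*+X$. Then
$$W^\circ+\log\det(P^\circ+X)\le\|e^\circ\|^2_{\bar P^{-1}}+\lambda(1-\lambda)\|\Delta\|^2_{\bar P^{-1}}+\log\det\bar P.$$
The two quadratic terms sum to
$$(1-\lambda)\|e\|^2_{\bar P^{-1}}+\lambda\|e^*\|^2_{\bar P^{-1}}\le W+\lambda\|e^*\|^2_{Y_2},$$
because $\bar P\succeq(1-\lambda)(P+X)$ and $\bar P\succeq X$. Also, $\log\det\bar P\le\log\det(P+X)+\lambda\operatorname{tr}Y_2P^*$. Hence $f_2^\circ\le f_2+C\lambda_2b_2$.

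*Mixing, $j=1$.* The concave function $\log\det(I+Y_1P)$ has gradient dominated by both $Y_1$ and $P^{-1}$. Since $P^\circ\preceq P+\lambda P^*+\lambda\Delta\Delta^T$, it increases by at most
$$\lambda\big(\operatorname{tr}Y_1P^*+(1+\eta_1)V+(1+1/\eta_1)\|e^*\|^2_{Y_1}\big).$$
By (8), $(1+\eta_1)V$ increases by at most $\lambda(1+\eta_1)(V^*-V)$. The terms in $V$ cancel, so $f_1^\circ\le f_1+C\lambda_1b_1$.

*Filtering.* Let $Y=Y(\delta,\Omega)$. Integrate $\exp(-\frac12\|\Phi s+Bv\|^2_{Y+\Omega})$ over $v\sim\mathcal N(0,\delta^2I)$ and $s\sim\mathcal N(0,P)$. By (7),
$$\log\det\big(I+(Y+\Omega)(\Phi P\Phi^T+\delta^2BB^T)\big)=\log\det(I+YP)+2\omega(\delta,\Omega).\tag{13}$$
The information form gives, for any $Y'\succeq0$,
$$\log\det(I+Y'P^+)+\log\det S=\log\det\big(I+(Y'+L^TL)P^-\big).\tag{14}$$
Combine these with (10), (11), and monotonicity of the determinants, using $1/N\le\delta_1$. We obtain
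$$f_j^+\le f_j^\circ+(1+\eta_j)\|\xi\|^2+2\omega_j-2\ell_j.$$
By (6), $\log(1+r_j^+)\ge\log(1+r_j)+\ell^*-\ell_j-o(1)$. This proves (12). ∎

### 6.6 Proofs of Lemmas 5 and 6

Let $I_k$ indicate that $\lambda_2\le\frac12$ at the $n+1$ mixings preceding step $k$. If $I_k=1$, Lemma 2(a) and reachability give $P_2^-\succeq cI$, so $S_2\succeq I+cLL^T$. The Hellinger affinity of two Gaussians satisfies
$$\mathbb E\big[e^{(\ell_0-\ell_2)/2}\mid\mathcal F_{k-1}\big]\le\frac{(\det S_2)^{1/4}}{\det((I+S_2)/2)^{1/2}}\le e^{-c_0I_k/2}.$$
Thus $\exp\frac12\sum_k(\ell_0-\ell_2+c_0I_k)$ is a supermartingale. Its maximal inequality proves Lemma 5.

For Lemma 6, suppose $\Psi_s\ge M$ and $U_s\le A'$. If $t\ge s$ is the next contact, (E1) gives $\log A\ge\Psi_t\ge M-CA'-Z_s$. Fix $M$ so large that this has conditional probability at most $\frac12$.

By (E2), at each contact there is then probability at least $\pi/2$ that no contact occurs $l$ or more steps later. The number of contacts after any time therefore has a conditionally geometric tail. It can be absorbed into $Z_s$. ∎

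### 6.7 Proof of Theorem 1

**Step 0: conventions.** Put $\Lambda=(\log N)^{9/8}$ and $\Theta=\Lambda^8=\log(1/\beta)$. Then
$$e^\Theta\le r_1r_2\le e^{2\Theta},\qquad\mu_2\le2\alpha r_2,\qquad\mu_1\le\min\{2\beta r_1,\,1/(\alpha r_2)\}.\tag{15}$$
Extend the disturbance as a constant up to time $2N$.

A statement holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $N^Ce^{-c\Lambda}$. It holds *with high probability* (w.h.p.) if it fails with probability at most $\Lambda^Ce^{-c\sqrt{\log N}}$. Unless stated otherwise, conclusions below hold w.o.p.

In particular, all the variables $Z_s$ are at most $\Lambda$, and
$$\sum_{k=s+1}^t\|\xi_k\|^2\le2m(t-s)+\Lambda\quad\text{for all }s<t\le2N.\tag{16}$$
All stopping times are truncated at the first violation of (16) and at the end of the current interval between jumps.

By (8) and (10), $\max_jV_j\le\sum_k(\|\xi_k\|^2+N^2\|u_k\|^2)$. Lemma 3 then gives the sure bound
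$$\|e_j\|+\|P_j\|\le\Big(N+\sum_{k\le2N}\|\xi_k\|^2\Big)^C.\tag{17}$$
This has two uses. By Cauchy–Schwarz, the failure of statements that hold w.o.p. contributes $o(1/N)$ to $\mathrm{mse}_k$. Also, under (16), a mixing with $\lambda\le e^{-\Lambda}$ changes a filter by at most $N^Ce^{-\Lambda}$.

We argue by induction over the jumps. The hypothesis for a jump $u$ at time $\tau$ is that, at the $n$ preceding times (those that exist),
$$\|e_1\|+\|P_1\|\le N^{-\kappa/3},\qquad\log(1+r_2)\le C\Lambda,\qquad W_2\le C\Lambda,\tag{18}$$
and that $W_{2,\tau-1}\le C\sqrt{\log N}$ w.h.p. By Lemma 3, this implies
$$f_{2,\tau}\le C\Lambda,\qquad\text{and w.h.p.}\quad f_{2,\tau}\le C\sqrt{\log N}.\tag{19}$$
Each step below is run on the event, known at its starting time, that the preceding w.o.p. bounds hold. Step 3 restores (18) with constants independent of the earlier ones, so constants do not accumulate.

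**Step 1: the fast filter escapes and the slow filter is reset.** Let $a_k=-\Phi^{k-\tau}Bu$, the error of a filter that ignores the jump. Let $\zeta\ge\tau$ be the first time at which $\lambda_1>\Lambda^{-4}$ or
$$\|e_1-a_k\|+\|P_1\|+\|e_1^\circ-a_k\|+\|P_1^\circ\|>\Lambda^{-1/4}.\tag{20}$$
For $\tau\le k<\zeta$, the quantity $b_2$ is bounded, and
$$\ell_{1,k+1}=\tfrac12\|\xi_{k+1}-La_{k+1}\|^2+o(1)(1+\|\xi_{k+1}\|^2).\tag{21}$$
Also, $-La_k=\Gamma u+O(\varrho^{k-\tau})$. We apply Lemma 6 on $[\tau,\zeta]$ to $\Psi_2,\lambda_2$, with $U=0$.

*Verification of (E1).* By (12) and (21), for large $A$ the increment of $\Psi_2$ is at least
$$\Big[\tfrac{1-\eta_2}2\|\xi+\Gamma u\|^2-\tfrac{1+2\eta_2}2\|\xi\|^2-\omega_2-\eta_2\Big]-C\varrho^{k-\tau}-C\mathbf 1_{\rm contact}.$$
The brackets are independent and identically distributed. Choose $\eta_2$, and then $\delta_0$, so that their mean exceeds
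$$h=\|\Gamma u\|^2/(2+\eta)$$
by a fixed margin for all admissible $u$. Then choose $A$. This gives (E1).

*Verification of (E2).* At a contact, (8) gives $W_2^\circ\le C$. Require $\|\xi\|\le1$ for the next $2n+2$ steps. Then $W_1,W_2$ stay bounded. By Lemma 3, $e_2,P_2$ are bounded after $n+1$ steps, and so are the subsequent $\ell_2$. By (6), $\lambda_2\le1-c$ at the last $n+1$ mixings. At the following step, therefore, $e_2^-$ is bounded and $cI\preceq P_2^-\preceq CI$.

At that step, require $\xi$ to lie within distance one of $M'v$, where $v$ is a unit vector in the range of $L$. Bayes' rule gives, with $a\sim\mathcal N(e_2^-,P_2^-)$,
$$e^{-\ell_2-f_2^+/2}=e^{-\|\xi\|^2/2}\,\mathbb E_a\exp\big(\xi^TLa-\tfrac12\|a\|^2_{Y_2+L^TL}\big).$$
The expectation is at least $\exp(cM'^2-CM'-C)$. By (6) and (21),
$$\Psi_2^+\ge(c-o(1))M'^2-CM'-C.$$
This exceeds any given $M$ for a suitable constant $M'$. The required noise event has fixed positive probability, so (E2) holds.

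*Consequences.* Lemma 6 yields
$$\Psi_{2,t}-\Psi_{2,s}\ge h(t-s)-Z_s\qquad(\tau\le s\le t\le\zeta).\tag{22}$$
Before $\zeta$ we have $r_1\ge1$, so (15), (19) and (22) give $\zeta\le\tau+C\Theta$. They also give $\lambda_2\le e^{-\Lambda}$ on $[\tau+C\Lambda,\zeta]$. By Lemma 2(c) and (17), on $[\tau+\Lambda^2,\zeta]$,
$$P_2=\Pi_\delta+o(1),\qquad V_2+\|e_2\|^2+f_2\le C\Lambda.\tag{23}$$

We next show that $\zeta$ is triggered by $\lambda_1$. By (6) and (21), $\log(1+r_2)$ grows by at most $C\Lambda$ per step. Hence $\lambda_1\le e^{-\Lambda}$ up to time $\min(\zeta,\tau+\Lambda^2)$. For later $s<\zeta$, use (22) with $t=\zeta-1$, together with (23) and the constancy of $r_1r_2$. This gives
$$\log r_{1,s}\ge h(\zeta-s)-C\Lambda.$$
Thus, before $\zeta$, we can have $\lambda_1>e^{-\Lambda}$ only in the last $C\Lambda$ steps. In such steps (23) holds and $\lambda_1\le\Lambda^{-4}$, so each mixing changes filter 1 by at most $C\Lambda^{-3}$.

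The powers of $\Phi$ are bounded and updates decrease covariance. Therefore $\|P_1\|\le CN^{-\kappa/3}$ before these last steps, and $\|P_1\|\le C\Lambda^{-2}$ up to $\zeta$. The gain is $P_1L^T$ and the innovations are $O(\sqrt\Lambda)$. Summing the corrections gives $\|e_{1,\zeta}-a_\zeta\|\le C\Lambda^{-1/2}$.

If $\lambda_{1,\zeta}\le\Lambda^{-4}$, the same bounds hold after the mixing at $\zeta$, so (20) fails as well. This contradicts the definition of $\zeta$. Hence $\lambda_{1,\zeta}>\Lambda^{-4}$ and $\zeta>\tau+\Lambda^2$. By (8), (10), (17) and (23),
$$V_{1,\zeta+1}\le f_{1,\zeta+1}\le C\Lambda^5.\tag{24}$$

**Step 2: the slow filter escapes.** Let $\sigma$ be the first time after $\zeta$ with $r_1>e^{\Theta/2}$. Before $\sigma$, (15) gives $\lambda_2\le e^{-\Lambda}$. Thus Lemma 2(c) continues to apply, with $\theta=o(1)$. We use Lemma 6 on $[\zeta+1,\sigma]$ for $\Psi_1,\lambda_1$, with $U=V_2$. Note that $b_1\le C(1+U)$.

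*Verification of (E1).* If $A\ge2A_1+1$, then
$$\lambda_1(1+U)\le2(U-A_1)_++(1+A_1)\big(1/A+\mathbf 1_{\rm contact}\big).$$
For large $A_1$, Lemma 2(c) gives
$$\sum_{k=s}^{t-1}(U_k-A_1)_+\le CU_s+C\sum_{k=s+1}^t\|\xi_k\|^2\mathbf 1\{\|\xi_k\|^2>cA_1\},$$
with constants independent of $A_1$. By (12) and Lemma 5, $\Psi_{1,t}-\Psi_{1,s}$ is therefore at least $c_0(t-s)-Z_s-CU_s-C\#[s,t)$, minus a sum of independent terms
$$\tfrac12\eta_1\|\xi\|^2+\omega_1+C'\|\xi\|^2\mathbf 1\{\|\xi\|^2>cA_1\}+C'(1+A_1)/A+o(1).$$
Here $C'$ depends on $\eta_1,\delta_1$ but not on $A_1,A$. Choose $\eta_1,\delta_1$, then $A_1$, then $A$, so that these terms have mean at most $c_0/4$. Then (E1) holds with rate $c_0/2$.

*Verification of (E2).* At a contact $k$, (8) gives $V_1^\circ\le C$. Require $\sum_{i=k+1}^{k+l}\|\xi_i\|^2\le1$, an event of fixed positive probability. The constants below are independent of $l$, provided $N$ is large given $l$.

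Lemma 2(c) gives $\sum V_2\le C$ over this window. Summing (8) and (10) from time $k+1$ gives
$$V_1\le C,\qquad\sum\lambda_1V_1\le C,\qquad\sum\|\tilde z_1\|^2_{S_1^{-1}}\le C.$$
By Lemma 3, $P_1$ and $f_1$ are bounded from time $k+n+1$ on.

Fix $s\in[k+n+1,k+l)$ and choose $\hat P_s=CI$ dominating $P_{1,s},P_{2,s}$. Define
$$\hat P_{i+1}=g_\delta(\phi_i\hat P_i),\qquad\phi_i=1+2\lambda_{1,i}V_{1,i}+2V_{2,i}+C\theta.$$
By (9) and induction, $\phi_i\hat P_i$ dominates both mixed covariances. So the innovation covariance $\hat S$ of this recursion dominates $S_1$. Apply (13) and (14) with $\Omega=L^TL$ and $Y'=Y$, and telescope. Since $\sum(\phi_i-1)\le C$,
$$\sum_{i=s+1}^{k+l}\log\det\hat S_i\le2(k+l-s)\,\omega(\delta,L^TL)+C.$$
The same identities at the fixed point $\Pi_\delta$ show that $\log\det S_2=2\omega(\delta,L^TL)+o(1)$. Consequently,
$$\sum_{i=s+1}^{k+l}(\ell_{2,i}-\ell_{1,i})\ge-C\quad\text{for every such }s.$$
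When (6) is unrolled, each such $s$ contributes at least $c$ to $r_{1,k+l}$. Thus $\Psi_{1,k+l}\ge\log(l-n-1)-C$ and $U_{k+l}\le C$. Taking $l$ large proves (E2).

*Consequences.* Lemma 6 and (24) give
$$\log(1+r_{1,t})\ge c(t-\zeta)-C\Lambda^5\qquad(\zeta<t\le\sigma).$$
Hence $\sigma\le\zeta+C\Theta$. Also, $\lambda_1\le e^{-\Lambda}$ on $[\sigma',\sigma]$, where $\sigma'=\zeta+\lceil C\Lambda^5\rceil$.

By Lemma 2(c) and (16), the sums of $V_2$ and of $\ell_2$ over any subinterval of $[\zeta,\sigma]$ of length $t$ are at most $C(t+\Lambda)$. Since $\log(1+r_1)$ grows by at most $\ell_2+2$ per step, $\sigma-\zeta\ge c\Theta$. By (8), (10) and (24), $V_1\le C\Lambda^5$ on $(\zeta,\sigma']$.

**Step 3: return to rest.** While $\lambda_1\le e^{-\Lambda}$, compare filter 1 with the unmixed filter started from its state at $\sigma'$. Since $P_1\succeq cN^{-2}I$, each mixing changes $P_1$ by a factor $1\pm N^Ce^{-\Lambda}$ in the semidefinite order. By the monotonicity and scaling of $g_{1/N}$, the covariances, and hence the gains, differ by at most $N^Ce^{-\Lambda}$. The closed-loop products of the unmixed filter have norm at most $(\|P_t\|\|P_s^{-1}\|)^{1/2}\le N^C$. So the means also differ by at most $N^Ce^{-\Lambda}$.

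Lemma 2(a,b) now gives
$$V_{1,k}\le C\Lambda^5,\qquad\text{and}\quad\|P_{1,k}\|\le C/(k-\sigma')\quad\text{for }k\ge\sigma'+n.\tag{25}$$
From time $\sigma$ on, this implies $\|e_1\|^2+\|P_1\|\le C\Lambda^{-3}$. In each subsequent step, therefore,
$$\ell_1-\ell_0\le C\big(\|P_1^-\|+\|e_1^-\|\|\xi\|+\|e_1^-\|^2\big)\le C/\Lambda.\tag{26}$$

Put $A_0=\max(2,4/c_0)$. If $\sigma\le s<t$ and $r_2>A_0$ strictly between $s$ and $t$, then (6), (26) and Lemma 5 give
$$\log r_{2,t}\le\log(1+r_{2,s})-\tfrac12c_0(t-s)+Z_s.\tag{27}$$
Apply this with $s=\sigma$ and with each $s$ at which $r_2\le A_0$. It shows that $r_1$ stays above $e^{\Theta/3}$. By induction on time, $\lambda_1\le e^{-\Lambda}$ and (25)–(27) persist until the next jump.

Inequality (27) also shows that $r_2$ reaches $[0,A_0]$ within $C\Theta$ steps. After that it returns there at least once every $C_1\Lambda$ steps, for a constant $C_1$, and $\log(1+r_2)\le C\Lambda$.

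At each return, (8) gives $W_2^\circ\le C$. Between returns, $W_2$ grows by at most $C(1+\|\xi\|^2)$ per step, so $W_2\le C\Lambda$. For a fixed time $k\ge\tau+C\Theta$, w.h.p. all $Z_s$ with $k-C\Lambda\le s\le k$ are at most $\sqrt{\log N}$. The latest return before $k$ is then within $C\sqrt{\log N}$ steps, so $W_{2,k}\le C\sqrt{\log N}$ w.h.p.

Together with (25) and the separation $N^\kappa$, this restores the induction hypothesis. The same argument starts the induction. Before the first jump, take $\sigma'=\sigma=0$. Then $V_{1,0}=0$, $r_{2,0}\le A_0$, and the unmixed covariance stays equal to $\Pi_{1/N}\preceq(C/N)I$.

We record one more bound. Unrolling (6) and using (26), for $\sigma\le s\le k\le s+C_1\Lambda$,
$$r_{2,k}\le C(1+r_{2,s})\,\Sigma_k,\qquad\Sigma_k=\sum_{(k-C_1\Lambda)_+\le i\le k}\ \prod_{l=i+1}^ke^{\ell_{0,l}-\ell_{2,l}}.\tag{28}$$
Each factor is a predictive density divided by the true conditional density. Each product therefore has mean one, and $\mathbb E\Sigma_k\le C\Lambda$.

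**Step 4: the error bounds.** At all times $W_1\le C\Lambda^5$. Also, $W_2\le C\Lambda$ except during the $C\Theta$ steps after a jump, when it grows by at most $C\Lambda^5$ per step. By Lemma 3,
$$\|e_j\|^2+\|P_j\|\le\Lambda^{\nu'}\quad\text{at all times},\tag{29}$$
where $\nu'$ depends only on $n$. Thus the failure of a statement that holds w.h.p. contributes $o(1)$ to $\mathrm{mse}_k$. By convexity,
$$\|\hat d-d\|^2\le\mu_1\|Te_1\|^2+\mu_2\|Te_2\|^2.$$

*Proof of (ii).* For $t_k\le C\Theta$, use (29). Otherwise, Step 3 gives $\|e_1\|^2\le C\Lambda^5/t_k$. By (15) and (28), with $s$ the latest return, $\mu_2\le C\alpha\Sigma_k$. Taking expectations and using (29) proves (ii).

*Proof of (i).* Let $l=\lceil\sqrt{\log N}\rceil$. The assumption on $t_k$ gives $ht_k\ge(1+\eta/3)\log(1/\alpha)$. By (19) and (22), w.h.p.
$$r_{2,s}\ge\alpha^{-1-\eta/4}\quad\text{for all }s\in[k-l,k]\text{ with }s\le\zeta.\tag{30}$$

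Consider filter 1. If $k\le\zeta$, then $\mu_1\le\alpha^{\eta/4}$ by (15) and (30). If $\zeta<k<\sigma$, then $\mu_1\le2e^{-\Theta/2}$. If $k\ge\sigma$, then $\|e_1\|^2\le C\Lambda^{-3}$. Hence $\mathbb E\,\mu_1\|Te_1\|^2=o(1)$.

Consider filter 2. Suppose first that $\lambda_2\le\sqrt\alpha$ throughout $[k-l,k]$. Then Lemma 2(c) and (29) give $e_{2,k}=\bar e_k+o(1)$, with $\bar e$ started at time $k-l$. By Lemma 2(a,b),
$$\mathbb E\|T\bar e_k\|^2\le\|T\|^2\operatorname{tr}\Pi_\delta\le\eta/2,$$
provided $\delta_0$ was chosen small enough.

Otherwise, $\lambda_{2,s}>\sqrt\alpha$ for some $s\in[k-l,k]$. By (30) and Step 2, $s\ge\sigma$. Then (15) and (28) give $\mu_{2,k}\le C\sqrt\alpha\,\Sigma_k$, so by (29) this case contributes $o(1)$.

Altogether, $\mathrm{mse}_k\le\eta/2+o(1)\le\eta$ for large $N$. ∎

### 6.8 Proof of Corollary 2

Summing (ii) gives the upper bound. For the lower bound, suppose an affine observer has total error at most $c_1\sqrt N$ for $d\equiv0$. Then some block of $\lfloor\sqrt N\rfloor$ consecutive times has $\mathrm{mse}_k\le Cc_1/\sqrt N$ at half of its times. Place an admissible jump $u$ at the start of this block. If $c_1$ is small, Proposition 1 forces $\mathrm{mse}_k>\|u\|^2/4$ at those times. ∎
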